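\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\orc}{\hat{\bm\theta}^{\mathrm{or}}}
\newcommand{\ha}{\hat{\bm\alpha}}

\begin{document}

\begin{frontmatter}

\title{A correction and a short proof of the oracle property in subgroup analysis for the functional linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Penalized fusion fits a functional linear model whose coefficient function differs across unknown subgroups. The main theorem of Sun, Liu and Wang (2022) asserts that the oracle estimator, which knows the subgroups, is a local minimizer of the penalized objective with probability tending to one. We show that the theorem is false as printed, for two independent reasons: the fusion parameter is allowed to be too small, and the covariates are not required to detect the differences between subgroups. We repair both hypotheses and obtain the full conclusion by a short argument, based on one convexity inequality at the oracle estimator. With $n$ subjects and $p$ basis functions, the fusion parameter must be of larger order than $(np)^{-1/2}$, and this rate is sharp under the original assumptions on the errors. It is weaker than a rate that the original proof uses but the original statement omits.
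\end{abstract}

\begin{keyword}
B-spline basis \sep Concave fusion \sep Functional linear regression \sep Oracle property \sep Subgroup analysis
\MSC[2020] Primary 62H12 \sep Secondary 62F12
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec1}

Functional linear regression explains a scalar response by a curve observed on an interval \citep{cardot03,crambes09}. When the population is a mixture, a single coefficient function may be inadequate \citep{yao11}, and one considers the heterogeneous model
\begin{equation}\label{model}
y_i=\int_0^T X_i(t)\beta_i(t)\,dt+\epsilon_i,\qquad i\in\{1,\ldots,n\},
\end{equation}
in which $\beta_i$ depends only on the unknown subgroup of subject $i$.

Concave pairwise fusion was developed for subgroup analysis by Ma and Huang \cite{ma17}, and was later applied to treatment effects \citep{ma20} and longitudinal profiles \citep{zhu18}. Sun, Liu and Wang \cite{slw} adapted it to (\ref{model}). Their main result, Theorem 2, is an oracle property. Its proof follows the two-step scheme of \cite{ma17,ma20}, which remains in use \citep{yoshida26}. A point near the true spline coefficients is compared with its subgroup averages, and the averages are compared with the oracle estimator. For (\ref{model}), this requires a convergence rate for the spline coefficients, two-sided stability of the B-spline basis, and bounds on the gradients of the loss and of the roughness penalty throughout a neighborhood.

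In this article, we expand the objective once, at the oracle estimator. There the gradients sum to zero within each subgroup, so only their pairwise differences matter. The roughness penalty cancels from these differences, and what is left is bounded by the residual sum of squares. None of the ingredients just listed is needed.

The argument combines known ideas. Kim, Choi and Oh \cite{kim08} checked local optimality directly at the oracle estimator in variable selection. Pairwise differences divided by the cluster size are the optimality certificate for convex clustering in Panahi et al.\ \cite{panahi17} and Sun, Toh and Yuan \cite{sty21}. Our Lemma \ref{lem} is a local version of that certificate for concave penalties, and the pairwise identity behind it is also used in \cite{ma17,slw}.

We do not prove Theorem 2 of \cite{slw} as printed, because it is false. We give two counterexamples, each violating its conclusion for a different reason, and prove the conclusion after the two corresponding repairs. The repaired theorem contains the statement obtained by granting the original proof everything it invokes. It also identifies the number of knots above which the printed tuning condition is valid. All references to \cite{slw} are to the arXiv version of November 2022.

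Section \ref{sec2} describes the estimator and states the results. Section \ref{sec3} presents the counterexamples, and Section \ref{sec4} concludes. The proofs of the two theorems are in Appendix A, and Appendix B verifies the added design condition for independent and identically distributed covariates.

\section{Methods}\label{sec2}

\subsection{Penalized fusion estimation}

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2[0,T]$, and $\|\cdot\|$ for the Euclidean norm. The notation $a_n\gg b_n$ means $b_n/a_n\to0$. Let $\bm B=(B_1,\ldots,B_p)$ be the B-splines of fixed order $q\ge4$ with $m$ equally spaced internal knots, where $p=m+q$. Let $\Sp$ be their span, and put $h=qT/(m+1)\asymp1/p$. We use two textbook facts; see \cite{deboor78} for the first and \cite[Section 6.4]{schumaker07} for the second.

\smallskip
\noindent(S1) The $B_l$ are nonnegative, sum to one, and have supports of length at most $h$. Every linear function belongs to $\Sp$, and its coefficients are its values at certain points of $[0,T]$.

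\noindent(S2) If $f\in C^\nu[0,T]$ for an integer $2\le\nu\le q$, then some $s\in\Sp$ satisfies $\|(f-s)^{(j)}\|_\infty\le C_qh^{\nu-j}\|f^{(\nu)}\|_\infty$ for $j\in\{0,2\}$, where $C_q$ depends only on $q$.
\smallskip

With $\bm H_i=(\langle X_i,B_1\rangle,\ldots,\langle X_i,B_p\rangle)$ and $\bm\theta_i\in\mathbb R^p$, the objective function of \cite{slw} is
\begin{equation}\label{obj}
Q_n(\bm\theta)=\sum_{i=1}^nF_i(\bm\theta_i)+\sum_{i<j}\rho(\|\bm\theta_i-\bm\theta_j\|,\omega_{ij}\lambda_2),
\qquad
F_i(\bm v)=\frac12(y_i-\bm H_i\bm v)^2+\frac{\lambda_1}{2}\|(\bm B\bm v)''\|_2^2 ,
\end{equation}
where $\lambda_1,\lambda_2>0$. We let the weights $\omega_{ij}$ range over a fixed interval $[\omega_-,\omega_+]\subset(0,\infty)$; the proof in \cite{slw} sets them equal to one. The standard choice of $\rho$ is the minimax concave penalty (MCP) of \cite{zhang10}, $\rho(x,\lambda)=\int_0^x(\lambda-t/a)_+\,dt$.

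Let $\G_1,\ldots,\G_K$ be the true subgroups, with sizes $n_k$ and distinct coefficient functions $\xi_k$. The oracle estimator $\orc$ minimizes $\sum_iF_i(\bm\theta_i)$ among vectors that are constant on each subgroup. Thus
\[
\orc_i=\ha_k\quad(i\in\G_k),\qquad \ha_k\in\arg\min_{\bm v}\sum_{i\in\G_k}F_i(\bm v),\qquad \hat\xi_k=\bm B\ha_k .
\]
A minimizer exists because the criterion is a nonnegative quadratic. If there are several, any measurable choice may be used.

We say that the \emph{oracle property} holds if $\orc$ is a local minimizer of $Q_n$ with probability tending to one. This is the conclusion of Theorem 2 of \cite{slw}, written there as the existence of a local minimizer $\hat{\bm\theta}$ with $\Pr(\hat{\bm\theta}=\orc)\to1$. Applying $\bm B$ to each block gives the companion assertion $\Pr(\hat{\bm\beta}=\hat{\bm\beta}^{\mathrm{or}})\to1$ for the coefficient functions.

\subsection{Statistical properties}

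Probabilities are conditional on the covariates unless stated otherwise. The conditions of \cite{slw} are as follows.

\smallskip
\noindent(C1) The $\epsilon_i$ are uncorrelated, $\E\epsilon_i=0$ and $\E\epsilon_i^2=\sigma^2>0$.

\noindent(C2) Each $\xi_k$ belongs to $C^{q-2}[0,T]$.

\noindent(C3) $\|X_i\|_2\le C_1$ for all $i$.

\noindent(C4) $\min_kn_k\asymp n$.

\noindent(C5) The function $\rho(\cdot,\lambda)$ is nondecreasing and concave on $[0,\infty)$. It vanishes at $0$, has right derivative $\lambda$ there, and is constant on $(a\lambda,\infty)$ for a fixed $a>0$.
\smallskip

Condition (C4) is written $|\G_k|=O(n)$ in \cite{slw}, but is used there in the above sense. It makes $K$ bounded. We allow the $\xi_k$ to depend on $n$, provided that they stay bounded in $C^{q-2}$. Let $b=\min_{k\ne l}\|\xi_k-\xi_l\|_2$. When $K=1$, all conditions on the separation of subgroups are to be omitted.

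Theorem 2 of \cite{slw} claims the oracle property under (C1)--(C5) when, for constants $0<\sigma_0\le3/5$ and $c>0$,
\begin{equation}\label{printed}
\lambda_1\asymp n^{-(1-\sigma_0)/2},\quad m\to\infty,\quad m=o(n^{(1+\sigma_0)/4}),\quad a\lambda_2<cb,\quad \lambda_2\gg t_n:=n^{-(3-\sigma_0)/2}p^4 .
\end{equation}
It relies on Theorem 1 of \cite{slw}, which claims that
\begin{equation}\label{theirrate}
\max_k\|\hat\xi_k-\xi_k\|_2=O_p(\phi_n^{1/2}),\qquad \phi_n=m/(n\lambda_1)+m^{-2q}+\lambda_1m^{4-2q}+\lambda_1 .
\end{equation}
Section \ref{sec3} refutes both claims. What (C1)--(C4) do control is the error in the empirical prediction seminorm (see, for example, \cite{crambes09}),
\[
\|f\|_{\G_k}^2=\frac1{n_k}\sum_{i\in\G_k}\langle X_i,f\rangle^2\le C_1^2\|f\|_2^2 .
\]

\begin{theorem}\label{thm1}
Under Conditions (C1)--(C4), for every $k$,
\[
\E\|\hat\xi_k-\xi_k\|_{\G_k}^2=O(\psi_n),\qquad \psi_n=p/n+m^{-2(q-2)}+\lambda_1 .
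\]
If the $\xi_k$ are bounded in $C^q$, then $m^{-2(q-2)}$ may be replaced by $m^{-2q}$.
\end{theorem}

The distance between subgroups should be measured in the same seminorms. Let
\[
d=\min_{k\ne l}\ \inf_{f\in\Sp}\big\{\|f-\xi_k\|_{\G_k}+\|f-\xi_l\|_{\G_l}\big\},
\]
which is the smallest error with which one spline can fit the mean responses of two subgroups. We require either one of the following conditions.

\smallskip
\noindent(C6) $d\gg\psi_n^{1/2}+m^{-1/2}b$.

\noindent(C6$'$) $\max_k\|\hat\xi_k-\xi_k\|_2=o_p(b)$.
\smallskip

Condition (C6) involves neither the errors nor the estimator. Under (\ref{printed}) its right side tends to zero, so it holds whenever $d$ is bounded away from zero. The alternative (C6$'$) is included only to allow a direct comparison with \cite{slw}.

\begin{theorem}\label{thm2}
Assume Conditions (C1)--(C5) and either (C6) or (C6$\,'$). Suppose that $m\to\infty$, that $a\lambda_2<cb$ for some constant $c>0$, and that
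\begin{equation}\label{lower}
\lambda_2\gg(np)^{-1/2}.
\end{equation}
Then, with probability tending to one, $\ha_1,\ldots,\ha_K$ are distinct and $\orc$ is a local minimizer of $Q_n$, which is strict if the oracle estimator is unique.
\end{theorem}

The proof in \cite{slw} invokes the assumption $\lambda_2\gg\Lambda_n:=(m\phi_n)^{1/2}$, which is not among the hypotheses (\ref{printed}). Part (ii) of the next result shows that Theorem \ref{thm2} covers everything that proof assumes.

\begin{corollary}\label{cor}
Under Conditions (C1)--(C5) and (\ref{printed}), the oracle property holds in each of the following cases:
\begin{enumerate}
\item[(i)] (C6) or (C6$\,'$) holds, and $\liminf m/n^{(2-\sigma_0)/9}>0$;
\item[(ii)] the bound (\ref{theirrate}) holds, and $\lambda_2\gg\Lambda_n$.
\end{enumerate}
\end{corollary}

Indeed, in case (i), (\ref{lower}) follows from $t_n(np)^{1/2}=(p/n^{(2-\sigma_0)/9})^{9/2}$. In case (ii), it follows from $\Lambda_n^2\ge m\lambda_1\gg(np)^{-1}$, and (C6$'$) follows from $b>a\lambda_2/c\gg\phi_n^{1/2}$. Example 1 shows that neither (\ref{lower}) nor the rate $n^{(2-\sigma_0)/9}$ can be lowered.

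For covariates sampled from a common distribution, (C6) asks only that different subgroups have different regression functions.

\begin{proposition}\label{prop}
Let the $X_i$ be independent copies of a random function $X$ with $\|X\|_2\le C_1$, independent of the subgroup labels. Assume (C4) and $p=o(n)$. Let the $\xi_k$ be fixed, with $\E\langle X,\xi_k-\xi_l\rangle^2>0$ for $k\ne l$. Then there is a constant $d_0>0$ such that $\Pr(d\ge d_0)\to1$, the probability being taken over the covariates.
\end{proposition}

The bounds in Appendix A depend on the covariates only through $C_1$ and $d$. For such covariates, therefore, (C1)--(C5), (\ref{printed}) and (\ref{lower}) give the oracle property in unconditional probability, with no further assumption.

\section{Counterexamples}\label{sec3}

Both examples use $T=1$, unit weights, the MCP, and two subgroups formed by the odd and the even indices. Within each subgroup the covariates alternate between $X_i(t)=1$ and $X_i(t)=2t$, starting with $1$. This divides the sample into four cells of about $n/4$ subjects each. We take $\xi_1=0$.

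The oracle estimator is explicit. For each subgroup, exactly one linear function has fitted values equal to the two cell means of the response. It minimizes the residual sum of squares and has zero roughness, so it is the unique choice of $\hat\xi_k$. Let $r_i=y_i-\bm H_i\orc_i$, and let $P$ be the $L^2$ projection onto the linear functions. By (C1), the four cell means of the errors are $O_p(n^{-1/2})$. Hence
\begin{equation}\label{explicit}
\max_i|r_i-\epsilon_i|=O_p(n^{-1/2}),\qquad \|\hat\xi_k-P\xi_k\|_\infty=O_p(n^{-1/2}).
\end{equation}

\subsection{Example 1: a fusion parameter that is too small}

Let $\xi_2=1$, so that $b=1$. The subgroups are well separated. Condition (C6$'$) holds by (\ref{explicit}), and $d\ge2^{-1/2}$ because $\|f\|_{\G_k}\ge2^{-1/2}|\int f|$.

Add $x$ to every coordinate of $\orc_i$, for a single subject $i$. By (S1), this adds the constant $x$ to the coefficient function and leaves its roughness unchanged. Since $\int X_i=1$, the loss changes by $-r_ix+x^2/2$. The fusion penalty changes by at most $n\sqrt p\,\lambda_2|x|$, because $\rho(\cdot,\lambda_2)$ is $\lambda_2$-Lipschitz. Therefore $\orc$ can be a local minimizer only if
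\begin{equation}\label{nec}
\max_i|r_i|\le n\sqrt p\,\lambda_2 .
\end{equation}

\noindent\textbf{Normal errors}. Let the errors be independent $N(0,1)$. Take $\sigma_0=1/2$, $\lambda_1\asymp n^{-1/4}$, $m=\lceil n^{1/40}\rceil$ and $\lambda_2=n^{-11/10}$. Then $t_n\asymp n^{-23/20}$, so (\ref{printed}) holds for every $c>0$ and large $n$. However, $n\sqrt p\,\lambda_2\to0$, while $r_1=\epsilon_1+o_p(1)$. By (\ref{nec}), the probability that $\orc$ is a local minimizer tends to \emph{zero}. The faulty step in \cite{slw} is in their Lemma 1, where a bound of $o_p(\sqrt p)$ on a single error is turned into a bound of $o_p(1)$ on the maximum of $n$ gradients.

\smallskip
\noindent\textbf{Sharpness of (\ref{lower})}. Suppose that (\ref{lower}) fails. Then $\lambda_2\le L(np)^{-1/2}$ along a subsequence, for some constant $L\ge1$. Let the errors be independent, with $\epsilon_i$ equal to each of $\pm2L\sqrt i$ with probability $1/(8L^2i)$, and zero otherwise. Condition (C1) holds with $\sigma^2=1$. With probability at least
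\[
1-\exp\Big(-\sum_{n/2<i\le n}\frac1{4L^2i}\Big)\ge1-e^{-1/(8L^2)},
\]
some $\epsilon_i$ with $n/2<i\le n$ is nonzero, and then $\max_i|\epsilon_i|\ge L\sqrt{2n}$. Along the subsequence, the right side of (\ref{nec}) is at most $L\sqrt n$. By (\ref{explicit}), the oracle property fails.

In particular, if $m\to\infty$ and $m=o(n^{(2-\sigma_0)/9})$, then $\lambda_2=(np)^{-1/2}$ is permitted by (\ref{printed}) and yet the oracle property fails. This complements Corollary \ref{cor}(i).

\subsection{Example 2: a difference that the covariates do not detect}

Let $\xi_2(t)=6t^2-6t+1$, and let the errors be independent $N(0,1)$. Then $P\xi_2=0$ and $b=5^{-1/2}$. Take $m=\lceil n^{1/4}\rceil$, $\lambda_2=1/\log n$ and $\lambda_1$ as in (\ref{printed}). Both (\ref{printed}) and (\ref{lower}) hold. Since $\hat\xi_2$ is linear, $\|\hat\xi_2-\xi_2\|_2\ge b$, whereas $\phi_n\to0$. This refutes (\ref{theirrate}).

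The vector $\bm v=\ha_2-\ha_1$ is almost surely nonzero, and $\|\bm v\|=O_p(\sqrt{p/n})$ by (S1) and (\ref{explicit}). Thus $0<\|\bm v\|<a\lambda_2$ with probability tending to one. On this event, replace $\ha_1$ by $\ha_1+x\bm v$ for all subjects in $\G_1$. The sum of the $F_i$ changes by $O(x^2)$, since $\ha_1$ is a minimizer. Hence $Q_n$ changes by
\[
-n_1n_2\,(\lambda_2-\|\bm v\|/a)\,\|\bm v\|\,x+O(x^2),
\]
which is negative for small $x>0$. Again the probability that $\orc$ is a local minimizer tends to zero. So Theorem \ref{thm2} is false if both (C6) and (C6$'$) are dropped.

\section{Conclusion}\label{sec4}

The oracle property for (\ref{obj}) follows from two inequalities at the oracle estimator: its residuals are small relative to $n\sqrt p\,\lambda_2$, and its subgroup fits are far apart relative to $\lambda_2$. Checking them directly shortens the proof and gives the sharp lower rate for $\lambda_2$ under (C1). Each counterexample to the statement in \cite{slw} violates one of the two.

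Like the original statement, Theorem \ref{thm2} concerns one local minimizer. It does not assert that a global minimizer, or the output of a particular algorithm, recovers the subgroups. Stokell, Shah and Tibshirani \cite{stokell21} discuss how large this difference can be.

\section*{Appendix}

\subsection*{A. Proofs of Theorems 1 and 2}

\subsubsection*{Proof of Theorem 1}

This is the usual computation for penalized least squares. Let $s$ approximate $\xi_k$ as in (S2), with $\nu=q-2$, or with $\nu=q$ for the last assertion. Then $\|\xi_k-s\|_2=O(m^{-\nu})$ and $\|s''\|_2=O(1)$. Put $f=\hat\xi_k-s$ and $D=(\|f\|_{\G_k}^2+\lambda_1\|f''\|_2^2)^{1/2}$. The oracle criterion has zero derivative at $\hat\xi_k$ in the direction $f$, which reads
\[
D^2=\frac1{n_k}\sum_{i\in\G_k}\big(\epsilon_i+\langle X_i,\xi_k-s\rangle\big)\langle X_i,f\rangle-\lambda_1\langle s'',f''\rangle .
\]
Let $\bm\epsilon=(\epsilon_i)_{i\in\G_k}$, and let $\Pi$ be the orthogonal projection onto $\{(\langle X_i,w\rangle)_{i\in\G_k}:w\in\Sp\}$. We may replace $\bm\epsilon$ by $\Pi\bm\epsilon$ in the sum, so the Cauchy--Schwarz inequality gives
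\[
D\le n_k^{-1/2}\|\Pi\bm\epsilon\|+C_1\|\xi_k-s\|_2+\lambda_1^{1/2}\|s''\|_2 .
\]
By (C1), $\E\|\Pi\bm\epsilon\|^2=\sigma^2\operatorname{tr}\Pi\le\sigma^2p$. The theorem follows from (C4) and $\|\hat\xi_k-\xi_k\|_{\G_k}\le D+C_1\|\xi_k-s\|_2$. \qed

\subsubsection*{Proof of Theorem 2}

Let $\bm g_i=\nabla F_i(\ha_k)$ and $r_i=y_i-\bm H_i\ha_k$ for $i\in\G_k$. By Lemma \ref{lem} below, it suffices to show that, with probability tending to one,
\begin{equation}\label{two}
\|\bm g_i-\bm g_j\|<n_k\omega_-\lambda_2\quad(i,j\in\G_k,\ 1\le k\le K),
\qquad
\|\ha_k-\ha_l\|>a\omega_+\lambda_2\quad(k\ne l).
\end{equation}
By (S1) and Jensen's inequality, $\|\bm B\bm v\|_2^2\le\sum_lv_l^2\int B_l\le h\|\bm v\|^2$. Since $\bm H_i\bm v=\langle X_i,\bm B\bm v\rangle$, it follows that $\|\bm H_i\|\le C_1\sqrt h$.

For $i,j\in\G_k$ the roughness terms of $\bm g_i$ and $\bm g_j$ coincide, so $\bm g_i-\bm g_j=r_j\bm H_j^\top-r_i\bm H_i^\top$. Comparing $\orc$ with $\bm 0$ in the oracle criterion gives $\sum_ir_i^2\le\sum_iy_i^2$, and the right side has mean $O(n)$ by (C1)--(C3). Hence
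\[
\max_k\max_{i,j\in\G_k}\frac{\|\bm g_i-\bm g_j\|}{n_k}\le\frac{2C_1\sqrt h\,\max_i|r_i|}{\min_kn_k}=O_p\big((np)^{-1/2}\big)=o_p(\lambda_2),
\]
which gives the first part of (\ref{two}).

Let $k\ne l$. Under (C6), take $f=\hat\xi_k$ in the definition of $d$ to get
\[
d\le\|\hat\xi_k-\xi_k\|_{\G_k}+\|\hat\xi_l-\xi_l\|_{\G_l}+C_1\sqrt h\,\|\ha_k-\ha_l\| .
\]
The first two terms are $o_p(d)$ by Theorem \ref{thm1}. So, with probability tending to one, $\|\ha_k-\ha_l\|\ge d/(2C_1\sqrt h)\gg b$. Under (C6$'$), the triangle inequality in $L^2$ gives in the same way $\|\ha_k-\ha_l\|\ge b/(2\sqrt h)\gg b$. Since $a\lambda_2<cb$ and $K$ is bounded, the second part of (\ref{two}) follows. \qed

\begin{lemma}\label{lem}
Under Condition (C5), if (\ref{two}) holds, then $\orc$ is a local minimizer of $Q_n$. It is strict if the oracle estimator is unique.
\end{lemma}

\begin{proof}
Consider a perturbation $\bm u=(\bm u_1,\ldots,\bm u_n)$. Each $F_i$ is convex, and $\sum_{i\in\G_k}\bm g_i=\bm0$ by the definition of $\ha_k$. Therefore
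\[
\sum_{i\in\G_k}\{F_i(\ha_k+\bm u_i)-F_i(\ha_k)\}\ge\sum_{i\in\G_k}\bm g_i^\top\bm u_i=\frac1{n_k}\sum_{i,j\in\G_k,\ i<j}(\bm g_i-\bm g_j)^\top(\bm u_i-\bm u_j).
\]
For small $\bm u$, the penalties between different subgroups do not change, by the second part of (\ref{two}). Hence
\[
Q_n(\orc+\bm u)-Q_n(\orc)\ge\sum_{k=1}^K\ \sum_{i,j\in\G_k,\ i<j}\Big\{\rho(\|\bm u_i-\bm u_j\|,\omega_{ij}\lambda_2)-\frac{\|\bm g_i-\bm g_j\|}{n_k}\|\bm u_i-\bm u_j\|\Big\}.
\]
The slope of $\rho(\cdot,\omega_{ij}\lambda_2)$ at zero is $\omega_{ij}\lambda_2>\|\bm g_i-\bm g_j\|/n_k$. So, for small $\bm u$, each term is nonnegative, and it is positive unless $\bm u_i=\bm u_j$. This proves local minimality. If $Q_n(\orc+\bm u)=Q_n(\orc)$ for such a $\bm u$, then $\bm u$ is constant on each subgroup and no penalty term has changed. In that case $\orc+\bm u$ is also an oracle estimator, and uniqueness forces $\bm u=\bm0$.
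\end{proof}

\noindent\textbf{Remark 1}. The bound (\ref{lower}) was used only to obtain $\max_i|r_i|=o_p(n\sqrt p\,\lambda_2)$; compare the necessary condition (\ref{nec}). Under (C6$'$) we have $\max_i|r_i-\epsilon_i|=o_p(1)$. If the errors are also uniformly sub-Gaussian, (\ref{lower}) can thus be relaxed to $\lambda_2\gg\sqrt{\log n}/(n\sqrt p)$.

\smallskip
\noindent\textbf{Remark 2}. For the MCP the neighborhood is explicit. The proof of Theorem \ref{thm2} gives both parts of (\ref{two}) with a factor of two to spare, and $\rho(x,\lambda)\ge\lambda x/2$ for $0\le x\le a\lambda$. Hence, with probability tending to one, $\orc$ minimizes $Q_n$ over the set $\max_i\|\bm\theta_i-\orc_i\|\le a\omega_-\lambda_2/2$. When $\lambda_2\gg\Lambda_n$, this radius is of larger order than the radius $\Lambda_n$ used in \cite{slw}.

\subsection*{B. Proof of Proposition 1}

We use a standard symmetrization. Fix $k\ne l$, and put $\delta=(\xi_k-\xi_l)/2$ and $N=\min(n_k,n_l)$. Pair $N$ subjects of $\G_k$ with $N$ subjects of $\G_l$. Their covariates can be generated from independent copies $U_1,V_1,\ldots,U_N,V_N$ of $X$ and independent fair signs $\zeta_1,\ldots,\zeta_N$. In pair $j$, give $U_j$ to $\G_k$ and $V_j$ to $\G_l$ if $\zeta_j=1$, and exchange them otherwise.

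For $f\in\Sp$, the function $w=f-(\xi_k+\xi_l)/2$ lies in the space $\mathcal W$ spanned by $\Sp$ and $\xi_k+\xi_l$. We have $f-\xi_k=w-\delta$ and $f-\xi_l=w+\delta$. In $\mathbb R^{2N}$, let
\[
\bm z=\big(\zeta_j\langle U_j,\delta\rangle,\,-\zeta_j\langle V_j,\delta\rangle\big)_{j\le N},
\]
and let $\Pi$ be the orthogonal projection onto $\{(\langle U_j,w\rangle,\langle V_j,w\rangle)_{j\le N}:w\in\mathcal W\}$. For every $f\in\Sp$,
\[
n\big(\|f-\xi_k\|_{\G_k}+\|f-\xi_l\|_{\G_l}\big)^2\ge\sum_{j=1}^N\big\{\langle U_j,w-\zeta_j\delta\rangle^2+\langle V_j,w+\zeta_j\delta\rangle^2\big\}\ge\|\bm z\|^2-\|\Pi\bm z\|^2 .
\]
By the law of large numbers, $\|\bm z\|^2/(2N)\to\E\langle X,\delta\rangle^2>0$ in probability. Given all the $U_j$ and $V_j$, the projection $\Pi$ is fixed and has rank at most $p+1$. The conditional mean of $\bm z\bm z^\top$ is block diagonal, with $2\times2$ blocks of norm at most $2C_1^2\|\delta\|_2^2$. Thus
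\[
\E\|\Pi\bm z\|^2\le2C_1^2\|\delta\|_2^2\,(p+1)=o(n).
\]
Since $N\asymp n$ and there are finitely many pairs $(k,l)$, the proposition follows from Markov's inequality. \qed

\begin{thebibliography}{15}

\bibitem{deboor78} C.~de Boor, A Practical Guide to Splines, Springer, New York, 1978.

\bibitem{cardot03} H.~Cardot, F.~Ferraty, P.~Sarda, Spline estimators for the functional linear model, Statistica Sinica 13 (2003) 571--591.

\bibitem{crambes09} C.~Crambes, A.~Kneip, P.~Sarda, Smoothing splines estimators for functional linear regression, The Annals of Statistics 37 (2009) 35--72.

\bibitem{kim08} Y.~Kim, H.~Choi, H.-S.~Oh, Smoothly clipped absolute deviation on high dimensions, Journal of the American Statistical Association 103 (2008) 1665--1673.

\bibitem{ma17} S.~Ma, J.~Huang, A concave pairwise fusion approach to subgroup analysis, Journal of the American Statistical Association 112 (2017) 410--423.

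\bibitem{ma20} S.~Ma, J.~Huang, Z.~Zhang, M.~Liu, Exploration of heterogeneous treatment effects via concave fusion, The International Journal of Biostatistics 16 (2020); arXiv:1607.03717.

\bibitem{panahi17} A.~Panahi, D.~Dubhashi, F.~D.~Johansson, C.~Bhattacharyya, Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery, Proceedings of Machine Learning Research 70 (2017) 2769--2777.

\bibitem{schumaker07} L.~L.~Schumaker, Spline Functions: Basic Theory, third edition, Cambridge University Press, 2007.

\bibitem{stokell21} B.~G.~Stokell, R.~D.~Shah, R.~J.~Tibshirani, Modelling high-dimensional categorical data using nonconvex fusion penalties, Journal of the Royal Statistical Society, Series B 83 (2021) 579--611.

\bibitem{sty21} D.~Sun, K.-C.~Toh, Y.~Yuan, Convex clustering: model, theoretical guarantee and efficient algorithm, Journal of Machine Learning Research 22 (2021); arXiv:1810.02677.

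\bibitem{slw} Y.~Sun, Z.~Liu, W.~Wang, Subgroup analysis for the functional linear model, arXiv:2211.15051 (2022).

\bibitem{yao11} F.~Yao, Y.~Fu, T.~C.~M.~Lee, Functional mixture regression, Biostatistics 12 (2011) 341--353.

\bibitem{yoshida26} T.~Yoshida, K.~Momoki, S.~Kawano, Structural grouping of extreme value models via graph fused lasso, arXiv:2602.15291 (2026).

\bibitem{zhang10} C.-H.~Zhang, Nearly unbiased variable selection under minimax concave penalty, The Annals of Statistics 38 (2010) 894--942.

\bibitem{zhu18} X.~Zhu, A.~Qu, Cluster analysis of longitudinal profiles with subgroups, Electronic Journal of Statistics 12 (2018) 171--193.

\end{thebibliography}

\end{document}
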